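# AN EXPONENTIAL LOWER BOUND FOR QUASI-EQUILIBRIUM PROBLEMS WITH QUASI-NONEXPANSIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent extragradient method for quasi-equilibrium problems in Hadamard spaces assumes that some fixed point of the quasi-nonexpansive constraint map $K$ solves the equilibrium problem on the whole domain. We show that no method can replace this assumption by solvability without an exponential loss. We fix a bounded convex set in $\mathbb R^n$, $n\ge6$, and a strongly monotone bifunction. Every randomized method then needs at least $(c\eta/\varepsilon)^{(n-5)/3}$ evaluations of $K$, in the worst case, to reach residual $\varepsilon$. Here $c>0$ is an absolute constant and $0<\eta\le1$. The bound holds even when the solution is unique and both $K$ and $x\mapsto P_{K(x)}x$ are $(1+\eta)$-Lipschitz. For the same class, a dimension-free bound holds when $\eta\le\varepsilon/40$, so the transition occurs at $\eta\asymp\varepsilon$.

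*Keywords:* quasi-equilibrium problem, quasi-nonexpansive mapping, Hadamard space, oracle complexity.

## 1. Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete geodesic space in which
$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$$
for all $x,y,z\in X$ and $t\in[0,1]$. Each nonempty closed convex set $C\subset X$ has a metric projection $P_C$. Hilbert spaces are the basic examples, and in them $\triangle$-convergence is weak convergence.

Let $f:X\times X\to\mathbb R$, and let $K:C\to2^C$ have nonempty closed convex values. The quasi-equilibrium problem asks for a point $x$ such that
$$x\in K(x),\qquad f(x,y)\ge0\quad\forall y\in K(x).\tag{1.1}$$
We write $S(f,K)$ for its solution set and $F(K)=\{x:x\in K(x)\}$.

Extragradient methods for (1.1) were studied by Van, Strodiot, Nguyen and Vuong [11] in finite dimensions, and by Djafari Rouhani and Mohebbi [4] in Banach spaces. Eskandani, Lotfikar and Kim [5] treated Hadamard spaces, with $f$ pseudo-monotone and $K$ quasi-nonexpansive. They also allowed several constraint maps and monotone operators. Their convergence theorems require more than solvability, namely
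$$S^*:=\{x\in F(K): f(x,y)\ge0\ \ \forall y\in C\}\ne\emptyset.\tag{1.2}$$
Thus some solution must remain one when the restriction $y\in K(x)$ is removed. Under (1.2), for bounded $C$ and Lipschitz $K$, their method reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps in every Hadamard space (Proposition 4.1). We ask whether some method can achieve a comparable bound assuming only $S(f,K)\neq\emptyset$.

For general $K$ the problem is known to be hard. Single-valued maps give Brouwer's problem, for which exponential lower bounds are due to Hirsch, Papadimitriou and Vavasis [7]. Randomized and Euclidean versions are due to Babichenko [1] and Rubinstein [9]. Quasi-variational inequalities are PPAD-complete [8]. Bernasconi, Castiglioni, Celli and Farina [2] showed that this persists when the operator is monotone and a fixed point of $K$ is easy to find.

These results do not impose quasi-nonexpansiveness, which is a strong restriction. It makes $F(K)$ convex, and on a bounded set it lets the Mann iteration reach $d(x,K(x))\le\varepsilon$ in $O(\varepsilon^{-2})$ steps. In particular, it makes Brouwer's problem easy.

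In this paper we prove that (1.1) nevertheless remains exponentially hard (Theorem 3.5). The main step embeds an arbitrary Lipschitz fixed point problem into a quasi-nonexpansive constraint map, using two extra dimensions. The examples lie in Hilbert spaces, so they limit every method designed for general Hadamard spaces. Section 4 gives upper bounds which locate the threshold for the Lipschitz constant. For fixed $\eta$ and small $\varepsilon$ the complexity is $\varepsilon^{-\Theta(n)}$; we do not determine the constant in this exponent. Section 5 contains two examples.

## 2. Preliminaries

Throughout, $Tx:=P_{K(x)}x$. Lipschitz continuity of $K$ refers to the Hausdorff distance.

**Definition 2.1.** ([5]) The map $K$ is *quasi-nonexpansive* if $F(K)\neq\emptyset$ and $d(Tx,p)\le d(x,p)$ for all $x\in C$ and $p\in F(K)$. It is *demiclosed* if $x_j\xrightarrow{\triangle}x$ and $d(x_j,K(x_j))\to0$ imply $x\in F(K)$.

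We consider one constraint map and no monotone operator. The assumptions of [5] then read as follows.

- **B1:** $f(x,x)=0$.
- **B2:** $f(x,\cdot)$ is convex and lower semicontinuous.
- **B3:** $f(\cdot,y)$ is $\triangle$-upper semicontinuous.
- **B4:** $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$ for some $c_1,c_2>0$.
- **B5:** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **B6:** $K$ is quasi-nonexpansive and demiclosed, with nonempty closed convex values.

Algorithm 3.1 of [5] becomes
$$\begin{aligned}x_j&=\beta_jz_j\oplus(1-\beta_j)Tz_j,\\ y_j&=\operatorname*{argmin}_{y\in C}\Big\{f(x_j,y)+\tfrac1{2\lambda_j}d^2(x_j,y)\Big\},\\ z_{j+1}&=\operatorname*{argmin}_{y\in C}\Big\{f(y_j,y)+\tfrac1{2\lambda_j}d^2(x_j,y)\Big\},\end{aligned}\tag{2.1}$$
where $\beta_j$ and $\lambda_j$ stay in compact subintervals of $(0,1)$ and $(0,\min\{\frac1{2c_1},\frac1{2c_2}\})$, respectively.

**Definition 2.2.** A point $x\in C$ is an *$\varepsilon$-solution* if
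$$\operatorname{res}(x):=\max\Big\{d(x,K(x)),\ \sup_{y\in K(x)}\big(-f(x,y)\big)\Big\}\le\varepsilon .$$
A *method with $N$ evaluations* knows $C$ and $f$, and chooses points $x_1,\dots,x_N\in C$. After choosing $x_i$ it receives the whole set $K(x_i)$ exactly. Each choice is an arbitrary measurable function of the earlier answers and a random seed. The method *succeeds* if some $x_i$ is an $\varepsilon$-solution. Its output is thus counted as one evaluation.

We need a Euclidean lower bound for Brouwer's problem whose constants do not depend on the dimension. The idea of hiding a fixed point at the end of a long tube comes from [7]; see also [1, 9]. We prove the version that we use.

Let $E$ be a real Hilbert space with closed unit ball $B$, and fix a unit vector $e$. Let $0<\ell\le1$ and $\alpha=\ell/1000$. Let $\gamma:[0,L]\to B$ be a 1-Lipschitz curve with $\gamma(0)=0$, extended to $\mathbb R$ by its endpoint values. Put $\delta(u)=\operatorname{dist}(u,\gamma([0,L]))$. When $\delta(u)<4\alpha$, put
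$$\psi(u)=\min\{t+20\|u-\gamma(t)\|:\ t\in[0,L],\ \|u-\gamma(t)\|\le40\alpha\}.\tag{2.2}$$
Let $\varphi$ equal $1$ on $[0,\alpha]$ and $-1$ on $[2\alpha,\infty)$. Let $\mu$ equal $1$ on $[0,2\alpha]$ and $0$ on $[3\alpha,\infty)$. Both are continuous and affine on the remaining interval. With $\delta=\delta(u)$, define
$$g_\gamma(u)=\mu(\delta)\,\gamma\big(\psi(u)+\ell\varphi(\delta)\big)+(1-\mu(\delta))\Big(1-\frac{\alpha}{\|u\|}\Big)u,$$
omitting any term whose coefficient is zero. Since $\|u\|\ge\delta(u)$, this maps $B$ into $B$.

We call $\gamma$ *regular* if $\langle\gamma(t),e\rangle$ is nondecreasing and, for all $t,t'\in[0,L]$,
$$\|\gamma(t)\|\le2\langle\gamma(t),e\rangle,\qquad \|\gamma(t)-\gamma(t')\|\ge\tfrac1{10}\min\{|t-t'|,\ell\}.\tag{2.3}$$

**Lemma 2.3.** *The following hold for $u\in B$.*

(i) *If $0<L'<L$ and $\operatorname{dist}(u,\gamma([L',L]))>2\ell$, then $g_\gamma(u)=g_{\gamma|[0,L']}(u)$.*

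(ii) *If $\gamma$ is regular, then $g_\gamma$ is $\kappa_0$-Lipschitz, where $\kappa_0$ is an absolute constant.*

(iii) *If $\gamma$ is regular and $\|u-\gamma(L)\|\ge\alpha$, then $\|g_\gamma(u)-u\|\ge\alpha/2002$.*

*Proof.* Choose $t_0\in[0,L]$ with $\|u-\gamma(t_0)\|=\delta$. Whenever $\psi(u)$ is defined, $\psi(u)\le t_0+20\delta$.

(i) If $\delta\ge3\alpha$, both values equal $(1-\alpha/\|u\|)u$. Otherwise the two curves give the same $\delta$ and $\psi$. Moreover $L'-t_0>2\ell-3\alpha$, so $\psi(u)+\ell<L'$. The two values therefore agree.

(ii) Let $\delta<4\alpha$, and let $t$ be admissible in (2.2). Then $\|\gamma(t)-\gamma(t_0)\|<44\alpha<\ell/10$. By (2.3), $|t-t_0|\le10(\|u-\gamma(t)\|+\delta)$, and hence
$$t+20\|u-\gamma(t)\|\ge t_0+10(\|u-\gamma(t)\|-\delta).$$
It follows that
$$t_0\le\psi(u)\le t_0+20\delta,\tag{2.4}$$
and that every minimizer in (2.2) satisfies $\|u-\gamma(t)\|\le3\delta<12\alpha$. Such a minimizer is admissible for all points within $28\alpha$ of $u$. So $\psi$ is locally 20-Lipschitz on $\{\delta<4\alpha\}$.

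Put $v=\gamma(\psi(u)+\ell\varphi(\delta))$. By (2.4), $\|v-u\|\le2\ell$, and
$$g_\gamma(u)-u=\mu(\delta)(v-u)-(1-\mu(\delta))\frac{\alpha u}{\|u\|}.\tag{2.5}$$
The functions $\varphi$ and $\mu$ are $(2/\alpha)$-Lipschitz, $\ell/\alpha=1000$, and $\alpha u/\|u\|$ is 1-Lipschitz for $\|u\|\ge\alpha$. Hence $g_\gamma$ is locally Lipschitz with an absolute constant on $\{\delta<4\alpha\}$. The same is clear on $\{\delta>3\alpha\}$. As $B$ is convex, (ii) follows.

(iii) If $\delta\ge3\alpha$, the displacement is $\alpha$. If $\alpha\le\delta\le2\alpha$, then $g_\gamma(u)$ lies on the curve, so the displacement is at least $\alpha$. If $\delta\le\alpha$, then either $g_\gamma(u)=\gamma(L)$, or (2.3) and (2.4) give $\|g_\gamma(u)-\gamma(t_0)\|\ge100\alpha$. In both cases the displacement is at least $\alpha$.

Let now $2\alpha\le\delta\le3\alpha$, so that $v=\gamma(\psi(u)-\ell)$. We claim that
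$$\|u-\lambda v\|\ge\alpha\qquad\forall\lambda\in[0,1].\tag{2.6}$$
If $\psi(u)\le\ell$, then $v=0$ and this is clear. Otherwise $0<\psi(u)-\ell\le t_0-940\alpha$, so $\|\gamma(t_0)-v\|\ge94\alpha$. If (2.6) failed, we would have $\|\gamma(t_0)-\lambda v\|<4\alpha$, and then
$$(1-\lambda)\|v\|\le2(1-\lambda)\langle v,e\rangle\le2\langle\gamma(t_0)-\lambda v,e\rangle<8\alpha .$$
This gives $\|\gamma(t_0)-v\|<12\alpha$, a contradiction.

The vector (2.5) has the form $m(\lambda v-u)$ with $m\ge\mu(\delta)$ and $\lambda\in[0,1]$. Its norm is therefore at least $\mu(\delta)\alpha$. By the triangle inequality, its norm is also at least $(1-2001\mu(\delta))\alpha$. The larger of these two bounds is at least $\alpha/2002$. □

**Lemma 2.4.** *There is an absolute constant $\kappa_1\ge10^7$ with the following property. Let $4\le k\le\dim E$, $w>0$ and $1\le N\le(\kappa_1w)^{-(k-3)/2}$. Then there is a random map $g:B\to B$ such that, for every deterministic procedure evaluating $g$ at adaptively chosen points $u_1,\dots,u_N$, the event*
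$$g\text{ is }\kappa_0\text{-Lipschitz}\quad\text{and}\quad\|g(u_i)-u_i\|\ge w\ \ (1\le i\le N)\tag{2.7}$$
*has probability at least $3/4$.*

*Proof.* Put $\ell=2002000\,w$. Then $w=\alpha/2002$, and $\ell\le1$ because $\kappa_1w\le1$.

Fix a $(k-1)$-dimensional subspace $E_0\perp e$. Let $a_0,a_1,a_2\in E_0$ be the vertices of an equilateral triangle with center $0$ and circumradius $1/2$. Put
$$v_0=0,\qquad v_j=\tfrac12e+a_{j\bmod3}+\xi_j\quad(1\le j\le N+1),$$
where the $\xi_j$ are independent and uniform in the ball of radius $1/100$ in $E_0$. Let $\gamma$ traverse the edges $I_j=[v_{j-1},v_j]$ at unit speed, and let $g=g_\gamma$.

The function $\langle\gamma,e\rangle$ is nondecreasing, and the first inequality in (2.3) holds. All edges have length less than $1$. Without the perturbations $\xi_j$, consecutive edges form angles greater than $52^\circ$, and the perturbations change these angles by less than $3^\circ$. Hence the second inequality in (2.3) holds on any two consecutive edges. So $\gamma$ is regular whenever nonconsecutive edges are more than $2\ell$ apart.

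Each point of $I_j$ is within $\ell$ of one of the at most $2/\ell$ points $(1-\tau)v_{j-1}+\tau v_j$, where $\tau\in\ell\mathbb Z\cap[0,1]$. For $j\ge2$, such a point lies in a given ball of radius $4\ell$ with probability at most $(800\ell)^{k-1}$. To see this, condition on the endpoint with the smaller weight. Thus, for each fixed $u$,
$$\mathbb P\big(\operatorname{dist}(u,I_j)\le3\ell\big)\le q:=\frac2\ell(800\ell)^{k-1}\qquad(j\ge2).\tag{2.8}$$
If $j\ge i+2$, the edges $I_i$ and $I_j$ are independent. Discretizing $I_i$ in the same way gives $\mathbb P(\operatorname{dist}(I_i,I_j)\le2\ell)\le2q/\ell$. Therefore $\gamma$ is regular except with probability at most $N^2q/\ell$.

Consider a modified run in which the $i$-th evaluation is answered using the curve truncated at $v_i$. In this run $u_i$ depends only on $v_1,\dots,v_{i-1}$, so it is independent of every $I_j$ with $j\ge i+1$. By (2.8), except with probability at most $N^2q$, we have $\operatorname{dist}(u_i,I_j)>2\ell$ for all such pairs. In that case Lemma 2.3(i) shows, by induction, that the modified run is the true run. If $\gamma$ is also regular, then (2.7) follows from Lemma 2.3(ii) and (iii).

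The total exceptional probability is at most
$$\frac{2N^2q}{\ell}=4\cdot800^2N^2(800\ell)^{k-3}\le4\cdot800^2\Big(\frac{800\cdot2002000}{\kappa_1}\Big)^{k-3}.$$
This is at most $1/4$ for a sufficiently large absolute constant $\kappa_1$. □

## 3. The lower bound

In this section $X=E\times\mathbb R\times\mathbb R$ with its Hilbert norm, and
$$C=B\times[-5,1]\times[0,1],\qquad a=(0,3,0),\qquad f(x,y)=\langle x-a,y-x\rangle.\tag{3.1}$$
We have $\operatorname{diam}C<7$, and $\|a-x\|<9$ on $C$.

The bifunction $f$ is affine and continuous in $y$, and concave and continuous in $x$. Moreover,
$$f(x,y)+f(y,z)-f(x,z)=\langle y-x,z-y\rangle,\qquad f(x,y)+f(y,x)=-\|x-y\|^2 .$$
So $f$ is strongly monotone and satisfies B1–B5 with $c_1=c_2=1/2$.

For $0<\eta\le1$, let $\mathcal K_\eta$ be the class of maps $K:C\to2^C$ with the following properties:

- $K$ satisfies B6;
- $K$ has exactly one fixed point $p$, and $K(p)=\{p\}$;
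- $K$ and $T$ are $(1+\eta)$-Lipschitz.

For every such map, $S(f,K)=\{p\}$.

**Construction 3.1.** *Initialization:* Take a $\kappa_0$-Lipschitz map $g:B\to B$, a point $p=(b,-5,\sigma)\in C$, and numbers
$$0<w\le1,\qquad0<\rho,h\le\tfrac18,\qquad0<\theta\le\tfrac w{20}.$$
Let $x=(u,t,s)\in C$, and write $t_+=\max\{t,0\}$.

*Step 1:* Define $G\in E$ and $V,W\in E\times\mathbb R$ by
$$G=P_B\Big(\frac{g(u)-u}{w}\Big),\qquad V=(G,\|G\|^2),\qquad W=t_+(G,-1).$$

*Step 2:* Define
$$r=(b-u,-5-t),\qquad U=\|V\|\,r+\|r\|\,V .$$

*Step 3:* Define the scalars
$$\chi=(\rho-\|U\|)_+,\qquad\nu=\min\{(\|U\|-\rho)_+,\rho\},$$
$$\omega=(h-|s-\sigma|)_+,\qquad\pi=P_{[-h,h]}(\sigma-s).$$

*Step 4:* Put
$$D(x)=\theta\big(W+\omega U+\omega\chi r,\ \pi\big),\qquad R(x)=\theta\nu\,(V,0),$$
$$K(x)=\{x+D(x)+\tau R(x):0\le\tau\le1\}.$$

**Remark 3.2.** The vector $R(x)$ is a descent direction for $f(x,\cdot)$ which keeps $x$ from being an approximate solution. It would conflict with quasi-nonexpansiveness where $V$ points directly away from $(b,-5)$. The factor $\nu$ switches it off near those points, which are hard to hit when $b$ is unknown. The vector $D(x)$ must always lead towards $p$. Outside the thin layer $|s-\sigma|<h$, it does so without depending on $b$.

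**Proposition 3.3.** *There is an absolute constant $\kappa_2\in(0,1/20]$ such that, for $\theta=\kappa_2\eta w$, Construction 3.1 gives a map $K\in\mathcal K_\eta$ with fixed point $p$. Moreover, $Tx=x+D(x)$ and*
$$\|Tx-p\|^2\le\|x-p\|^2-\|Tx-x\|^2,\qquad\|x-p\|\le\frac{2352}{\theta h^2\rho^2}\,\|Tx-x\|.\tag{3.2}$$

*Proof.* We use the bounds $\|G\|\le1$, $\|V\|\le\sqrt2$ and $\|r\|<7$.

*The values lie in $C$.* Fix $\tau\in[0,1]$. Put $A=\omega\|r\|+\tau\nu\in[0,1]$ and $A'=\omega(\|V\|+\chi)\in[0,1]$. The first component of $x+D+\tau R$ is
$$u+\theta(t_++A)G+\theta A'(b-u).$$
This is the midpoint of a point of $[u,g(u)]$ and a point of $[u,b]$, because $2\theta(t_++A)\le w$ and $2\theta A'\le1$. So it belongs to $B$. The second component is
$$t-\theta t_+-\theta A'(t+5)+\theta A\|G\|^2 .$$
It is at most $(1-\theta)+\theta=1$ and at least $-5+(1-2\theta)(t+5)\ge-5$. The third component lies between $s$ and $\sigma$.

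*The projection.* We have $\langle W,V\rangle=0$, $\chi\nu=0$ and
$$\langle U,V\rangle=\|V\|\big(\langle r,V\rangle+\|r\|\|V\|\big)\ge0 .$$
Hence $\langle D,R\rangle\ge0$, and the point of $K(x)$ nearest to $x$ is $x+D(x)$.

*The first inequality in (3.2).* Direct computation gives
$$\langle W,r\rangle=t_+\big(\langle G,b-u\rangle+t+5\big)\ge3t_+\ge\|W\|^2,$$
$$\langle U,r\rangle=\|r\|\big(\|V\|\|r\|+\langle V,r\rangle\big)\ge0,\qquad\|U\|^2=2\|V\|\langle U,r\rangle\le3\langle U,r\rangle,$$
and $\pi^2\le\pi(\sigma-s)$. Write $D=D_1+D_2+D_3+D_4$, where
$$D_1=\theta(W,0),\quad D_2=\theta\omega(U,0),\quad D_3=\theta\omega\chi(r,0),\quad D_4=\theta(0,\pi).$$
Since $p-x=(r,\sigma-s)$, each term satisfies $\|D_i\|^2\le3\theta\langle D_i,p-x\rangle$. Therefore
$$\tfrac14\|D\|^2\le\sum_{i=1}^4\|D_i\|^2\le3\theta\langle D,p-x\rangle.\tag{3.3}$$
As $12\theta\le1$, we obtain $\|D\|^2\le\langle D,p-x\rangle$. This is the required inequality.

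*The second inequality in (3.2).* If $|s-\sigma|\ge h/2$, then $\|D_4\|\ge\theta h/2$. Otherwise $\|D_4\|=\theta|s-\sigma|$ and $\omega\ge h/2$. In this case either $\|U\|\ge\rho/2$ or $\chi\ge\rho/2$, so
$$\max\{\|D_2\|,\|D_3\|\}\ge\theta h\rho\|r\|/28 .$$
In both cases $\sum_i\|D_i\|^2\ge(\theta h\rho/28)^2\|x-p\|^2$. The inequality now follows from (3.3) and the Cauchy–Schwarz inequality.

*Membership in $\mathcal K_\eta$.* At $x=p$ the quantities $W,r,U,\pi,\nu$ vanish, so $K(p)=\{p\}$. By (3.2), $p$ is the only fixed point and $K$ is quasi-nonexpansive. Also, $d(x_j,K(x_j))\to0$ forces $x_j\to p$, so $K$ is demiclosed.

Finally, every quantity in Steps 1–3 is bounded by an absolute constant. As a function of $x$, each is $O(1/w)$-Lipschitz with an absolute implied constant. Hence $D$ and $D+R$ are $O(\theta/w)$-Lipschitz, and both are $\eta$-Lipschitz if $\kappa_2$ is small enough. The two endpoints of $K(x)$ are then $(1+\eta)$-Lipschitz in $x$, and so are $K$ and $T$. □

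The next result describes the evaluations that reveal nothing about $b$. We use the convention $\operatorname{sgn}0=1$.

**Proposition 3.4.** *In Construction 3.1, suppose that $x=(u,t,s)\in C$ satisfies*
$$\|g(u)-u\|\ge w,\qquad|s-\sigma|\ge h,\qquad\|b-u+(t+5)G\|\ge3\rho.\tag{3.4}$$
*Then $\operatorname{res}(x)\ge\theta\rho/10$, and*
$$K(x)=\big\{x+\theta\big(W,\ h\operatorname{sgn}(\sigma-s)\big)+\tau\theta\rho\,(V,0):0\le\tau\le1\big\}.\tag{3.5}$$

*Proof.* The first condition gives $\|G\|=1$ and $V=(G,1)$. Suppose that $\|U\|<2\rho$, and put $m=\|r\|/\sqrt2$. Then $\|r+mV\|<\sqrt2\rho$, so
$$\|b-u+mG\|<\sqrt2\rho,\qquad|m-(t+5)|<\sqrt2\rho .$$
This contradicts the third condition. Hence $\|U\|\ge2\rho$ and $\nu=\rho$. The second condition gives $\omega=0$ and $\pi=h\operatorname{sgn}(\sigma-s)$. This proves (3.5).

Next, $\langle a-x,R\rangle=\theta\rho\,(3-t-\langle u,G\rangle)\ge\theta\rho$. For $y=x+D+R\in K(x)$ it follows that
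$$-f(x,y)=\langle a-x,D+R\rangle\ge\theta\rho-9\|D\|.\tag{3.6}$$
Thus $\operatorname{res}(x)\ge\max\{\|D\|,\theta\rho-9\|D\|\}\ge\theta\rho/10$. □

We can now prove the main result.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $C$ and $f$ be given by (3.1). Let $6\le n\le\dim X$, $0<\eta\le1$ and $\varepsilon>0$, and let $N$ be an integer with*
$$1\le N\le\Big(\frac{c\,\eta}{\varepsilon}\Big)^{(n-5)/3}.$$
*Then, for every method with $N$ evaluations, there is $K\in\mathcal K_\eta$ on which the method finds an $\varepsilon$-solution with probability less than $1/2$.*

*The values of this $K$ are line segments, possibly degenerate. The iterates of $T$ converge strongly to the unique solution $p$ from every starting point, and*
$$\|x-p\|\le4^{N+7}\varepsilon^{-2}\,d(x,K(x))\qquad\forall x\in C.\tag{3.7}$$

*Proof.* Put $c=\kappa_2/(21\kappa_1^{3/2})$ and
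$$k=n-2,\qquad w=\Big(\frac{21\varepsilon}{\kappa_2\eta}\Big)^{2/3},\qquad\theta=\kappa_2\eta w,\qquad\rho=\sqrt w,\qquad h=2^{-N-5}.$$
Then $\theta\rho=21\varepsilon$ and $1\le N\le(\kappa_1w)^{-(k-3)/2}$. In particular $w\le10^{-7}$, so these parameters are allowed in Construction 3.1.

Choose $g$ as in Lemma 2.4. Choose $\sigma$ uniformly in $[0,1]$, and $b$ uniformly in the unit ball of a $k$-dimensional subspace of $E$. These three choices and the seed of the method are independent.

Consider the *ideal run*, in which every evaluation is answered by the right-hand side of (3.5). If necessary, extend the method arbitrarily to answers that come from no member of $\mathcal K_\eta$. An ideal answer at $(u,t,s)$ uses only $g(u)$ and $\operatorname{sgn}(\sigma-s)$. Let $x_i=(u_i,t_i,s_i)$, $1\le i\le N$, be the points of this run. We bound the probabilities of three exceptional events.

First, fix $\sigma$ and the seed. The ideal run is then a deterministic procedure evaluating $g$ at $N$ points. By Lemma 2.4, the event (2.7) fails with probability at most $1/4$.

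Second, fix $g$ and the seed. Then $x_i$ is determined by $i-1$ signs. So, as $\sigma$ varies, fewer than $2^N$ points can occur in the run. The probability that $|s_i-\sigma|<h$ for some $i$ is therefore at most $2^N\cdot2h=1/16$.

Third, the ideal run is independent of $b$. The last condition in (3.4) fails at $x_i$ only if $b$ lies in a certain ball of radius $3\rho$ determined by this run. The probability that it fails for some $i$ is at most
$$N(3\rho)^k\le(9w)^{3/2}(9/\kappa_1)^{(k-3)/2}\le\tfrac1{16}.$$

Hence, with probability at least $5/8$, the map $g$ is $\kappa_0$-Lipschitz and every $x_i$ satisfies (3.4). By Fubini's theorem, we can fix $(g,b,\sigma)$ so that this event has probability at least $5/8$ over the seed alone. This $g$ is $\kappa_0$-Lipschitz, so Proposition 3.3 gives a map $K\in\mathcal K_\eta$.

On this event, Proposition 3.4 shows by induction that the true run on $K$ coincides with the ideal run. It also gives $\operatorname{res}(x_i)\ge\theta\rho/10>\varepsilon$ for every $i$. The method therefore succeeds with probability at most $3/8$.

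The two inequalities in (3.2) imply that the iterates of $T$ converge to $p$. The second one also gives (3.7), because $\theta\rho^2\ge(\theta\rho)^2=441\varepsilon^2$. □

**Remark 3.6.** The theorem also applies to the usual projection residual of a quasi-variational inequality. Indeed, let $\hat x=P_{K(x)}a$. For $y\in K(x)$,
$$-f(x,y)=\langle a-\hat x,y-\hat x\rangle+\langle a-\hat x,\hat x-x\rangle+\langle\hat x-x,y-x\rangle\le16\|x-\hat x\|.$$
Hence $\operatorname{res}(x)\le16\|x-P_{K(x)}a\|$.

## 4. Application

We now compare Theorem 3.5 with upper bounds. The first one makes the analysis of [5] quantitative and shows what assumption (1.2) provides.

**Proposition 4.1.** *Let $C$ be a bounded closed convex subset of a Hadamard space. Assume B1–B6 and $S^*\ne\emptyset$, and let $K$ be $L$-Lipschitz. Then (2.1) produces an $\varepsilon$-solution $y_j$ with $j=O(\varepsilon^{-2})$. The implied constant depends only on $\operatorname{diam}C$, $L$, $c_1$, $c_2$ and the bounds on the parameters.*

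*Proof.* By [5, Proposition 3.3] with one constraint map, every $x^*\in S^*$ satisfies
$$\begin{aligned}d^2(z_{j+1},x^*)\le{}&d^2(z_j,x^*)-\beta_j(1-\beta_j)d^2(z_j,Tz_j)\\&-(1-2c_1\lambda_j)d^2(x_j,y_j)-(1-2c_2\lambda_j)d^2(y_j,z_{j+1}).\end{aligned}$$
Summing, we find $j<m$ for which $d(z_j,Tz_j)$, $d(x_j,y_j)$ and $d(y_j,z_{j+1})$ are all $O(m^{-1/2})$. For this $j$,
$$d(y_j,K(y_j))\le d(z_j,Tz_j)+(1+L)d(z_j,y_j)=O(m^{-1/2}).$$
Strong convexity of the two subproblems in (2.1) gives, for $y\in C$,
$$2\lambda_j\big(f(y_j,z_{j+1})-f(y_j,y)\big)\le d^2(x_j,y)-d^2(x_j,z_{j+1})-d^2(z_{j+1},y),$$
$$2\lambda_j\big(f(x_j,y_j)-f(x_j,z_{j+1})\big)\le d^2(x_j,z_{j+1})-d^2(x_j,y_j)-d^2(y_j,z_{j+1}).$$
Adding these and using B4, we obtain
$$-2\lambda_jf(y_j,y)\le d^2(x_j,y)-d^2(z_{j+1},y)\le2\operatorname{diam}(C)\,d(x_j,z_{j+1}).$$
Thus $\operatorname{res}(y_j)=O(m^{-1/2})$. □

The next bounds use three classical devices: a net, Browder's regularization [3], and the centroid method for fixed points (see [10]).

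**Proposition 4.2.** *Let $C$ and $f$ be given by (3.1), let $K\in\mathcal K_\eta$, and let $0<\varepsilon\le1$. A deterministic method finds an $\varepsilon$-solution with*

(i) *at most $(500/\varepsilon)^n$ evaluations, if $\dim X=n<\infty$;*

(ii) *$O(\varepsilon^{-1}\log(2/\varepsilon))$ evaluations in any dimension, if $\eta\le\varepsilon/40$;*

(iii) *$O(n\log(2\Gamma/\varepsilon))$ evaluations, if $\dim X=n<\infty$, $\Gamma\ge1$ and $\|x-p\|\le\Gamma d(x,K(x))$ on $C$.*

*The implied constants are absolute.*

*Proof.* Since $K$ is 2-Lipschitz, $\operatorname{diam}C<7$ and $\|a-x\|<9$, the function $\operatorname{res}$ is 34-Lipschitz. It vanishes at $p$.

(i) A maximal $(\varepsilon/34)$-separated subset of $C$ contains an $\varepsilon$-solution. By comparison of volumes, it has at most $(500/\varepsilon)^n$ points.

(ii) Put $\tau=\varepsilon/20$. The map $x\mapsto P_C((1-\tau)Tx+\tau a)$ is a contraction with constant at most $1-\tau/2$. Let $\bar x$ be its fixed point. The characterizations of $P_C$ and $P_{K(\bar x)}$ give, for $y\in K(\bar x)$,
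$$\tau f(\bar x,y)\ge(1-\tau)\langle T\bar x-\bar x,y-\bar x\rangle\ge(1-\tau)\|T\bar x-\bar x\|^2\ge0 .$$
Taking $y=T\bar x$ yields $\|T\bar x-\bar x\|\le9\tau/(1-\tau)\le\varepsilon/2$. So $\operatorname{res}(\bar x)\le\varepsilon/2$. The iterates of the contraction come within $\varepsilon/68$ of $\bar x$ in the stated number of steps.

(iii) Put $\delta=\varepsilon/(34\Gamma)$ and $C_0=C$. Evaluate $K$ at the centroid $x_j$ of $C_j$. If $\|Tx_j-x_j\|\le\delta$, then $x_j$ is an $\varepsilon$-solution. Otherwise put
$$C_{j+1}=\{y\in C_j:\langle Tx_j-x_j,y-x_j\rangle\ge0\}.$$
Quasi-nonexpansiveness gives $\langle Tx_j-x_j,p-x_j\rangle\ge\frac12\|Tx_j-x_j\|^2$. So every $C_j$ contains $p+\frac\delta{14}(C-p)$. By Grünbaum's theorem [6], a half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. Hence $(\delta/14)^n\le(1-1/\mathrm e)^j$, which bounds $j$ as claimed. □

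Let $Q(n,\eta,\varepsilon)$ be the least number of evaluations with which some method succeeds with probability at least $1/2$ on every $K\in\mathcal K_\eta$, for the data (3.1) in dimension $n$. Theorem 3.5 and Proposition 4.2 give the following.

**Corollary 4.3.** *For $n\ge6$ and $\eta,\varepsilon\in(0,1]$,*
$$\Big(\frac{c\,\eta}{\varepsilon}\Big)^{(n-5)/3}\le Q(n,\eta,\varepsilon)\le\Big(\frac{500}{\varepsilon}\Big)^n .$$
*If $\eta\le\varepsilon/40$, then $Q(n,\eta,\varepsilon)$ is bounded independently of $n$. If $\eta\ge2\varepsilon/c$, then $Q(n,\eta,\varepsilon)\ge2^{(n-5)/3}$, and in an infinite-dimensional Hilbert space no finite number of evaluations suffices for the whole class $\mathcal K_\eta$.*

**Remark 4.4.** The error bound constant in (3.7) is exponential in $N$. This cannot be avoided. By Proposition 4.2(iii), any subclass of $\mathcal K_\eta$ that requires $N$ evaluations in dimension $n$, and has a common error bound constant $\Gamma$, satisfies $\log(2\Gamma/\varepsilon)=\Omega(N/n)$. Assumption B6 places no bound on $\Gamma$.

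## 5. Examples

**Example 5.1.** The scheme (2.1) can fail without (1.2) even on the real line. Take $C=[0,1]$, $K(x)=\{0\}$, $f(x,y)=x-y$, $\beta_j=1/2$ and $\lambda_j=1/4$. Assumptions B1–B6 hold with $c_1=c_2=1$, and $S(f,K)=\{0\}$. The iteration is
$$x_j=\tfrac12z_j,\qquad z_{j+1}=\tfrac12z_j+\tfrac14,$$
so $x_j\to1/4$. Another method could solve this instance at once. The obstruction in Theorem 3.5, by contrast, applies to every method.

**Example 5.2.** The numerical example in [5] uses a difference of squared distances. Theorem 3.5 also holds for the corresponding bifunction
$$\tilde f(x,y)=\|y-a\|^2-\|x-a\|^2,$$
which satisfies B1–B5. Only the residual estimate has to be checked again. Let $x$ satisfy (3.4), and suppose that $\|D\|\le\theta\rho/20$. Then $y=x+D+R$ satisfies $\|y-x\|\le\frac32\theta\rho$. By (3.6) and $\theta\rho\le1/160$,
$$-\tilde f(x,y)=2\langle a-x,y-x\rangle-\|y-x\|^2\ge\tfrac{11}{10}\theta\rho-\tfrac94(\theta\rho)^2>\tfrac1{20}\theta\rho .$$
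So the residual is at least $\theta\rho/20>\varepsilon$ at every point satisfying (3.4), and the rest of the proof is unchanged.
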